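\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\gep}{\varepsilon}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cH}{{\mathcal H}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace#1}
\numberwithin{equation}{section}

\begin{document}

\title{Aronsson supersolutions and the minimum time function:\\
a short regularity proof and two counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Soravia states that the minimum time function of a symmetric control system is locally Lipschitz continuous off a singular set, if there is a Lyapunov function which is a $C^1$-supersolution of the Aronsson equation and decays linearly near the target at the points where its Hamiltonian is bounded away from zero. We show that this statement is false. It fails for smooth vector fields and a smooth curve as target, and for $C^1$ vector fields and a point target. We give a short proof of a corrected version, for systems without state constraints. The original assumptions make the minimum time function finite and continuous off the singular set, although possibly nowhere H\"older continuous. It is locally Lipschitz continuous there if the linear decay holds in a full neighborhood of the target. For the H\"ormander and Grushin models of the original paper we recover the Lipschitz conclusion by a direct argument.
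\end{abstract}

\subjclass{Primary 49L20; Secondary 35F21, 35D40, 93B05.}

\section{Introduction}

This note is concerned with how much regularity the time needed to reach a closed target $\cT\subset\R^n$ can inherit from a Lyapunov function. We consider a symmetric control system and its Hamiltonian,
\begin{equation}\label{eqsystem}
\dot x_t=f(x_t,a_t),\quad a_t\in A,\qquad\quad H(x,p)=\max_{a\in A}\{-f(x,a)\cdot p\}.
\end{equation}
Let $U\geq0$ vanish exactly on $\cT$, and write
\[
V(x)=H(x,\nabla U(x)),\qquad F(x)=-H_p(x,\nabla U(x)).
\]
Along the closed loop dynamics $\dot x_t=F(x_t)$, the function $U$ decreases at the rate $V$. This rate is itself nondecreasing if $U$ is smooth and satisfies the Aronsson inequality
\begin{equation}\label{eqae}
F\cdot\nabla V=-\nabla\big(H(x,\nabla U(x))\big)\cdot H_p(x,\nabla U(x))\geq0 .
\end{equation}
Soravia \cite{so} introduced a notion of $C^1$-supersolution that retains this monotonicity. He deduced that the minimum time function satisfies $T\leq U/V$ outside the singular set $\cH$ where $V$ vanishes. His main regularity result, \cite[Theorem 4.3]{so}, states that $T$ is locally Lipschitz continuous outside $\cT\cup\cH$ under the following condition, where $d=\mathrm{dist}(\cdot,\cT)$:
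\begin{equation}\label{eqdecay}
\begin{array}{c}
\text{for every $\gep>0$ there are $\delta,c>0$ such that}\\
U(x)\leq c\,d(x)\quad\text{whenever }V(x)\geq\gep\text{ and }d(x)<\delta.
\end{array}
\end{equation}

We set out to simplify the proof of that theorem. \emph{It cannot be proved at full strength, because it is false.} We give two counterexamples in $\R^3$, and in both $U$ is a classical supersolution. In the first, the vector fields are those of Grushin and the target is the graph of an arbitrary continuous function. The target may be chosen to be a smooth curve, and for other choices $T$ is not H\"older continuous on any open set. In the second, the vector fields are of class $C^1$, the domain is bounded and the target is the origin.

We also prove what can be saved, for systems without state constraints and under the assumptions of Section 2. The argument takes a few lines and rests on the inequality
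\[
T(y)\leq\tau+\frac{U(y_\tau)}{V(y)},
\]
valid for \emph{every} trajectory $y_t$ issued from a nonsingular point $y$. Its right hand side involves $V$ only at the initial point. It follows that $T$ is finite and continuous off $\cT\cup\cH$, with no use of \eqref{eqdecay}. It also follows that $T$ is locally Lipschitz continuous there if the restriction $V\geq\gep$ is deleted from \eqref{eqdecay}. This stronger condition does not hold for the gauge functions of the two models in \cite[Section 5]{so}, so we prove the Lipschitz estimate for those models separately. We do not decide whether the original statement holds for exact solutions of the Aronsson equation, or for smooth bracket generating vector fields with a point target.

The closest earlier work is of course \cite{so}, to which we owe the setting, the bound $T\leq U/V$ and the gauge function that we deform in the first counterexample. Propagating a bound on $T$ from the target by Gronwall's inequality is classical, see Bardi and Capuzzo-Dolcetta \cite[Chapter IV]{bcd} and Bardi, Feleqi and Soravia \cite[Lemma 3.5]{bfs}. Here such a bound is not given on $\cH$, and the displayed inequality replaces it. That inequality is close in spirit to the Harnack inequality for the infinity Laplacian of Lindqvist and Manfredi \cite{lm} and Bhattacharya \cite{bh}.

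For H\"ormander vector fields and smooth boundaries, Albano, Cannarsa and Scarinci \cite{acs} showed that Lipschitz continuity is lost precisely along singular optimal trajectories. Our counterexamples show that \eqref{eqdecay} does not exclude such trajectories. A loss of Lipschitz continuity through an uncontrolled variable, as in the first one, also occurs in an example of Cannarsa, Mazzola and Nguyen \cite{cmn}. The second one perturbs vector fields of the type studied by Greiner \cite{gr}, and borrows from Montgomery \cite{mo} the idea of a minimizer running where a magnetic field vanishes.

Section 2 fixes the assumptions. Section 3 contains two estimates along trajectories. In Section 4 we prove the corrected theorem, locate the gap in \cite{so} and treat the two models. The counterexamples are in Section 5.

\section{The control system and the Aronsson inequality}

Let $A$ be a compact metric space. We assume that $f:\R^n\times A\to\R^n$ is continuous, and that $f(\cdot,a)$ is of class $C^1$ and $L$-Lipschitz for every $a$. The sets $f(x,A)$ are convex and symmetric, and $H$ is of class $C^1$ where it is positive. Controls are measurable, and $T(x)$ is the infimum of the times at which trajectories issued from $x$ meet the closed target $\cT$. We impose no state constraint, as is implicit in the Gronwall argument of \cite{so}. In the examples $f(x,a)=\sigma(x)a$ and $A$ is a closed unit ball, so that $H(x,p)=|p\sigma(x)|$.

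\begin{defin}\label{deflyap}
Let $\Omega\supset\cT$ be open and $M>0$. Let $U\in C(\overline\Omega)\cap C^1(\Omega\setminus\cT)$ satisfy
\[
U=0\ \text{ on }\cT,\qquad 0<U<M\ \text{ in }\Omega\setminus\cT,\qquad U=M\ \text{ on }\partial\Omega,
\]
and put $D=\{x\in\Omega\setminus\cT:V(x)>0\}=\Omega\setminus(\cT\cup\cH)$. We call $U$ an \emph{Aronsson--Lyapunov function} if it is a $C^1$-supersolution in $D$ in the sense of \cite{so}. This means that $F(x)\cdot\nabla\varphi(x)\geq0$ whenever $\varphi\in C^1$ and $V-\varphi$ has a local maximum or minimum at $x\in D$.
\end{defin}

We always extend $U$ continuously by the value $M$ outside $\Omega$. With this terminology, \cite[Theorem 4.3]{so} claims that $T$ is finite and locally Lipschitz continuous in $D$ whenever $U$ is an Aronsson--Lyapunov function satisfying \eqref{eqdecay}.

\begin{rem}\label{remsing}
The statement in \cite{so} is formulated on $\Omega\setminus(\cT\cap\cH)$. As in the examples of that paper, the target is counted as part of $\cH$, since $\nabla U=0$ at any point of $\cT$ where the gradient exists. At the other points of $\cH$ the derivative $H_p$ need not exist, and \cite{so} uses the equation for $H^2$ instead. In our counterexamples $\sigma\in C^1$ and $U\in C^2(\Omega\setminus\cT)$, and $(H^2)_p=0$ wherever $H=0$. Hence, once \eqref{eqae} is checked in $D$, the Aronsson inequality for $H^2$ holds classically in all of $\Omega\setminus\cT$.
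\end{rem}

Apart from Gronwall's inequality and Filippov's selection lemma, we use one result from the literature. It is the local form of the weak decrease theorem \cite[Chapter 4, Section 6]{clsw}, applied to $-V$.

\begin{prop}\label{propweak}
Let $D\subset\R^n$ be open and let $F:D\to\R^n$, $V:D\to\R$ be continuous. Suppose that $F(x)\cdot\nabla\varphi(x)\geq0$ whenever $\varphi\in C^1$ and $V-\varphi$ has a local maximum at $x$. Then for each $y\in D$ there is a solution of $\dot x_t=F(x_t)$, $x_0=y$, on some interval $[0,\eta)$, such that $V(x_t)\geq V(y)$.
\end{prop}

\section{Estimates of the minimum time along trajectories}

In this section $U$ is an Aronsson--Lyapunov function. The first estimate is due to Soravia \cite[Proposition 4.2]{so}, and we include a proof to keep the note self-contained.

\begin{prop}\label{propfeed}
We have $T\leq U/V$ in $D$.
\end{prop}
\begin{proof}
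Where $H$ is differentiable, $-H_p(x,p)=f(x,a)$ for any maximizer $a$ in \eqref{eqsystem}. Thus $\nabla U\cdot F=-V$ in $D$, and integral curves of $F$ are trajectories of the system by Filippov's lemma.

Let $y\in D$ and $\gep=V(y)$. By Proposition \ref{propweak} and Zorn's lemma, there is an integral curve $x_t$, $t\in[0,t^*)$, from $y$ which lies in $D\cap\{V\geq\gep\}$ and cannot be prolonged in that set. Since $0\leq U(x_t)\leq U(y)-\gep t$, we have $t^*\leq U(y)/\gep$. As $f$ grows at most linearly, $x_t$ has a limit $x^*$ as $t\to t^*$, and $x^*\in\Omega$ because $U(x^*)<M$. If $x^*\notin\cT$, then $V(x^*)\geq\gep$ and Proposition \ref{propweak} prolongs the curve. Hence $x^*\in\cT$.
\end{proof}

The second estimate concerns arbitrary trajectories, which may cross $\cH$ or leave $\Omega$.

\begin{prop}\label{propkey}
If $y_t$ is a trajectory of \eqref{eqsystem} with $y_0=y\in D$, then for all $\tau\geq0$
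\begin{equation}\label{eqkey}
T(y)\leq\tau+\frac{U(y_\tau)}{V(y)}.
\end{equation}
\end{prop}
\begin{proof}
We may assume that $y_t\notin\cT$ on $[0,\tau]$. Put $\gep=V(y)$ and $\psi(t)=t+U(y_t)/\gep$. By Proposition \ref{propfeed}, the inequality $\psi(t)\geq T(y)$ holds in two cases:
\begin{itemize}
\item if $y_t\in\Omega$ and $V(y_t)\geq\gep$, because $T(y)\leq t+T(y_t)\leq\psi(t)$;
\item if $y_t\notin\Omega$, because $T(y)\leq M/\gep\leq\psi(t)$.
\end{itemize}
In particular it holds at $t=0$. Let $s$ be the last time in $[0,\tau]$ at which it holds. On $(s,\tau]$ we have $y_t\in\Omega$ and $V(y_t)<\gep$, so that $\psi'\geq1-V(y_t)/\gep>0$ almost everywhere. Therefore $\psi(\tau)\geq\psi(s)\geq T(y)$.
\end{proof}

\section{Lyapunov functions and regularity of the minimum time}

We can now give the corrected form of \cite[Theorem 4.3]{so}.

\begin{thm}\label{thmreg}
Under the assumptions of Section 2, let $U$ be an Aronsson--Lyapunov function.
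\begin{itemize}
\item[(i)] $T$ is finite and continuous in $D$.
\item[(ii)] Suppose that $U\leq c\,d^\alpha$ in $\Omega\cap\{d<\delta\}$, for some $c,\delta>0$ and $\alpha\in(0,1]$. Then $T$ is locally $\alpha$-H\"older continuous in $D$. In particular it is locally Lipschitz continuous in $D$ if $\alpha=1$.
\end{itemize}
\end{thm}
\begin{proof}
Let $K\subset D$ be compact and $\gep=\min_KV>0$. By Proposition \ref{propfeed}, $T\leq M/\gep$ on $K$. Trajectories issued from $K$ remain in a fixed closed ball $Q$ up to the time $\bar\tau=M/\gep+1$. Put
\[
\omega(r)=\sup\{U(w):w\in Q,\ d(w)\leq r\}.
\]
Given $x,y\in K$, steer $x$ to the target in a time $\tau\leq\bar\tau$ and use the same control from $y$. Gronwall's inequality gives $d(y_\tau)\leq e^{L\bar\tau}|x-y|$. We insert this in \eqref{eqkey}, let $\tau$ tend to $T(x)$ and exchange the two points, to find
\[
|T(x)-T(y)|\leq\gep^{-1}\,\omega\big(e^{L\bar\tau}|x-y|\big).
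\]
Since $U$ is continuous and vanishes on $\cT$, we have $\omega(r)\to0$ as $r\to0$. This proves (i). In case (ii), $\omega(r)\leq c\,r^\alpha$ for small $r$.
\end{proof}

\begin{rem}
The last chain of inequalities in the proof of \cite[Theorem 4.3]{so} uses both $T\leq U/\gep$ and $U\leq c\,d$ at the endpoint of the perturbed trajectory, our $y_\tau$. Each use requires $V(y_\tau)\geq\gep$. This lower bound is known only near the initial point, and monotonicity does not propagate it, since $y_t$ need not be an integral curve of $F$. Proposition \ref{propkey} repairs the first use. Section 5 shows that the second cannot be repaired.
\end{rem}

We turn to the two systems of \cite[Section 5]{so}. Here $x=(x_h,x_v)\in\R^m\times\R$, $\cT=\{0\}$, and the dynamics is one of
\begin{align}
\dot x_h&=a,&\dot x_v&=Bx_h\cdot a,&&|a|\leq1,\label{eqheis}\\
\dot x_h&=a',&\dot x_v&=x_h\cdot a'',&&|(a',a'')|\leq1,\label{eqgru}
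\end{align}
where $B$ is orthogonal and skew symmetric. The Lipschitz continuity claimed there is correct. For \eqref{eqheis} it is also a special case of a theorem of Agrachev and Lee \cite{al}, and the fields in \eqref{eqgru} span the space where $x_h\neq0$. The following direct argument needs no Lyapunov function.

\begin{prop}
For both systems, for all $x$ with $x_h\neq0$ and all $y$,
\[
T(x)\leq T(y)+2|x_h-y_h|+\frac{|x_v-y_v|}{|x_h|}.
\]
In particular $T$ is finite and locally Lipschitz continuous in $\{x_h\neq0\}$.
\end{prop}
\begin{proof}
We first claim that $T(x)\leq T(x_h,x_v+k)+|k|/|x_h|$ for all $k\in\R$. In \eqref{eqgru}, take $a'=0$ and $a''=\pm x_h/|x_h|$. In \eqref{eqheis}, the feedback $a=\pm Bx_h/|x_h|$ leads in time $|k|/|x_h|$ to a point $(e^{\theta B}x_h,x_v+k)$. The rotation $e^{\theta B}$ of $x_h$ preserves the system and the target, so it does not change $T$. This proves the claim.

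Next move from $x_h$ to $y_h$ along a segment, in time $|x_h-y_h|$. This changes the last coordinate by $\beta=Bx_h\cdot(y_h-x_h)$ in \eqref{eqheis}, and by $\beta=0$ in \eqref{eqgru}. In both cases $|\beta|\leq|x_h|\,|x_h-y_h|$, and the choice $k=y_v-x_v-\beta$ gives the estimate. Finiteness follows by taking $y=0$.
\end{proof}

\section{Some supersolutions for which Lipschitz continuity fails}

In both examples we check \eqref{eqae} pointwise in $D$, see Remark \ref{remsing}. We also check an inequality $UV\leq Cd$, which gives \eqref{eqdecay} with $c=C/\gep$.

\subsection{Grushin vector fields.}

Let $g:\R\to\R$ be any continuous function. In $\R^3$ we consider
\begin{equation}\label{eqex1}
\dot x=a_1,\quad\dot y=xa_2,\quad\dot z=0,\quad|a|\leq1,\qquad\cT=\{(0,g(z),z):z\in\R\},
\end{equation}
so that $H^2=p_x^2+x^2p_y^2$. The Grushin gauge centered at $y=g(z)$ is only as regular in $z$ as $g$ is. We make it smooth by moving slightly the center of each level set.

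\medskip\noindent\emph{The Lyapunov function.}
Choose $\beta\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\beta(2^j\rho)=1$ for $\rho>0$, and smooth functions $g_j$ with $|g_j-g|\leq\kappa8^{-j}$. Put
\[
G(z,\rho)=\sum_j\beta(2^j\rho)g_j(z)\quad(\rho>0),\qquad G(z,0)=g(z).
\]
Then $G$ is smooth for $\rho>0$, and $G-g=\sum_j\beta(2^j\rho)(g_j-g)$ has at most two nonzero terms at each point. For a small $\kappa>0$ we thus have $|\partial^i_\rho(G-g)|\leq\rho^{3-i}$, $i=0,1,2$. Hence $k=G_\rho/\rho$ satisfies
\[
|k|\leq\rho,\qquad|k_\rho|\leq2 .
\]
Since $2|G_\rho|\leq\rho$ for $\rho\leq1/2$, the function
\[
\rho\mapsto\rho^2-\sqrt{x^4+4(y-G(z,\rho))^2}
\]
is strictly increasing on $[0,1/2]$. It is nonpositive at $0$. Let $\Omega$ be the set of points $(x,y,z)$ for which it is positive at $1/2$. On $\overline\Omega$ the equation
\begin{equation}\label{eqrho}
\rho^4=x^4+4(y-G(z,\rho))^2
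\end{equation}
then defines a unique continuous function $\rho$ with values in $[0,1/2]$. It equals $0$ exactly on $\cT$ and $1/2$ exactly on $\partial\Omega$. We take
\[
U=1-e^{-8\rho}.
\]

\noindent\emph{The Aronsson inequality.}
In $\Omega\setminus\cT$ let
\[
\xi=\frac x\rho,\qquad s=\frac{2(y-G)}{\rho^2},\qquad q=1+sk,
\]
so that $\xi^4+s^2=1$ and $q\geq1/2$. The $\rho$-derivative of the difference of the two sides of \eqref{eqrho} is $4\rho^3q>0$. By the implicit function theorem $\rho$ is smooth, with $\rho_x=\xi^3/q$ and $\rho_y=s/(\rho q)$. Therefore $V=8e^{-8\rho}|\xi|/q$ and $\cH=\{x=0\}$. In $D$ we have
\[
F=-\frac{|\xi|}q\,E,\qquad\text{where }E=q\,(\xi\,\partial_x+\rho s\,\partial_y).
\]
Direct differentiation gives
\[
E\rho=1,\qquad E\xi=\frac{\xi sk}\rho,\qquad Es=\frac{2k(s^2-1)}\rho,\qquad Ek=k_\rho .
\]
It follows that $|E\log|\xi||\leq1$ and $|Eq|\leq2\rho+2\leq3$. Thus $E\log V\leq-8+1+6<0$, which proves \eqref{eqae}. Moreover
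\[
UV\leq8\rho\cdot\frac{16|x|}\rho=128|x|\leq128\,d .
\]

\noindent\emph{The minimum time.}
We have $T(x,y,z)=S(x,|y-g(z)|)$, where $S$ is the minimum time to the origin for the first two equations in \eqref{eqex1}. Moving vertically on the line $x=\sqrt\eta$ shows that $S(x,\eta)\leq|x|+3\sqrt\eta$. We claim that
\begin{equation}\label{eqS}
S(x,\eta)-S(x,\eta')\geq\frac{\eta^2-\eta'^2}{2S(x,\eta)^3},\qquad0\leq\eta'<\eta .
\end{equation}
Let $(a_1,a_2)$ steer $(x,\eta)$ to the origin in time $t$. The first coordinate stays in $[-t,t]$, so $\eta\leq t\int_0^t|a_2|$ and $\eta^2\leq t^3\int_0^ta_2^2$. With $\lambda=\eta'/\eta$, the control $(a_1,\lambda a_2)$ steers $(x,\eta')$ to the origin. After reparametrization it does so in the time
\[
\int_0^t\sqrt{a_1^2+\lambda^2a_2^2}\;\leq\;t-\frac{1-\lambda^2}2\int_0^ta_2^2\;\leq\;t-\frac{\eta^2-\eta'^2}{2t^3}.
\]
Letting $t$ tend to $S(x,\eta)$ gives \eqref{eqS}. We have proved the following.

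\begin{prop}\label{propex1}
For every continuous $g$, problem \eqref{eqex1} has an Aronsson--Lyapunov function which is smooth in $\Omega\setminus\cT$ and satisfies \eqref{eqdecay}, with $D=\Omega\cap\{x\neq0\}$. Each point of $D$ with $y\neq g(z)$ has a neighborhood in which, for some $c>0$,
\[
|T(x,y,z)-T(x,y,z')|\geq c\,|g(z)-g(z')|.
\]
\end{prop}

For $g(z)=z^{1/3}$ the target is the smooth curve $\{x=0,\ z=y^3\}$, and $T$ is not Lipschitz continuous near any point $(x,y,0)\in\Omega$ with $xy\neq0$. This contradicts \cite[Theorem 4.3]{so}. If $g$ is not H\"older continuous on any interval, then $T$ is not H\"older continuous on any open subset of $D$. Since $g$ is arbitrary, \eqref{eqdecay} adds no prescribed modulus of continuity to Theorem \ref{thmreg}(i).

\subsection{Perturbed Greiner vector fields and a point target.}

Now the state is $(x,z)\in\R^2\times\R$ and $\cT=\{0\}$. We write $x=re^{i\theta}$ with $|\theta|\leq\pi$, and work in $\{r<r_0\}$ for a small $r_0$. The constants $C$ do not depend on $r_0$.

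\medskip\noindent\emph{The system.}
Fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, and let
\[
P=r^5\big(1-\chi(\theta/r^3)(1-\cos5\theta)\big),\qquad R=P^{1/5}.
\]
Thus $P=r^5$ for $|\theta|\geq2r^3$, while in the cusp $|\theta|\leq r^3$ it is the harmonic function $\mathrm{Re}\,x^5$.

Put $u=\theta/r^3$. Then $R=r+r^7e(r,u)$, where $e$ is smooth up to $r=0$ and vanishes for $|u|\geq2$. From $|\nabla R|^2=R_r^2+r^{-2}R_\theta^2$ we see that $\log|\nabla R|=r^6\tilde e(r,u)$, with $\tilde e$ of the same kind. Each derivative in $x$ of such expressions costs at most a factor $Cr^{-4}$. Hence $r/2\leq R\leq r$ and $|D^2R|\leq C/r$, so that $P$ is of class $C^2$ up to $x=0$. For a large fixed $N$, the function $h=NR^6+\log|\nabla R|$ satisfies
\[
0\leq h\leq Cr^6,\qquad|\nabla h|\leq Cr^2 .
\]
Define
\[
\mu(x,z)=\exp\big(-(1-\chi(z/P))\,h\big)\leq1,\qquad\mu(0,z)=1 .
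\]
The full gradient of $\chi(z/P)$ is bounded by $Cr^{-5}$. Therefore $|\nabla\mu|\leq Cr$ and $\mu\in C^1$. With $\nabla^\perp P=(-P_{x_2},P_{x_1})$, the system is
\begin{equation}\label{eqex2}
\dot x=\mu\,a,\qquad\dot z=\mu\,\nabla^\perp P\cdot a,\qquad|a|\leq1 .
\end{equation}
We multiply the right hand sides by a smooth cutoff in $r$, with values in $[0,1]$, equal to $1$ for $r\leq r_0/2$ and to $0$ for $r\geq3r_0/4$. The system is then of class $C^1$ and Lipschitz continuous on $\R^3$.

\medskip\noindent\emph{The Aronsson inequality.}
Let
\[
\rho=(P^2+z^2)^{1/10},\qquad U=1-e^{-\rho},\qquad\Omega=\{r<r_0,\ \rho<r_0/4\}.
\]
The set $\Omega$ is bounded, the cutoff equals $1$ on it, and $U\in C^2(\Omega\setminus\{0\})$. The vectors $\nabla P$ and $\nabla^\perp P$ are orthogonal and have the same length $5R^4|\nabla R|$. It follows that
\[
V=e^{-\rho}\,m\,\xi^4,\qquad\text{where }\xi=\frac R\rho\leq1,\quad m=\mu|\nabla R|=\exp\big(\chi(z/P)\,h-NR^6\big)\in[\tfrac12,2].
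\]
In particular $\cH$ is the $z$-axis. The feedback that defines $F$ is a negative multiple of $P\nabla P+z\nabla^\perp P$. Hence along integral curves of $F$
\[
(\dot P,\dot z)=-\frac{\mu|\nabla P|}{\rho^5}\,(P,z),\qquad\dot\rho=-m\xi^4 .
\]
So $z/P$ and $\xi$ are constant, $R$ decreases, and
\[
\frac d{dt}\log V=m\xi^4+\chi(z/P)\,\dot h-N\frac d{dt}R^6\;\geq\;\frac{\xi^4}2-C\chi(z/P)\,r^2 .
\]
Where $\chi(z/P)\neq0$ we have $\xi^{10}\geq1/5$, and so $\xi^4\geq1/2$. This proves \eqref{eqae} for small $r_0$. Moreover $UV\leq2\rho\xi=2R\leq2d$.

\medskip\noindent\emph{The minimum time.}
Let $0<b<r_0/4$. Since $|\dot x|\leq1$, we have $T(b,0,\zeta)\geq b$ for all $\zeta$. The constant control $(-1,0)$ keeps $z=0$ and $\mu=1$ when applied from $(b,0,0)$, and so $T(b,0,0)=b$.

Suppose that a trajectory joins $(b,0,\zeta)$ to the origin in time $b+\ell$, with $\ell\leq1$. Put
\[
Z=P-\mathrm{Re}\,x^5=r^5\big(1-\chi(\theta/r^3)\big)(1-\cos5\theta).
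\]
Then $|\nabla Z|\leq Cr^4|\theta|$, and $\nabla Z=0$ for $|\theta|\leq r^3$. We have $\nabla^\perp\mathrm{Re}\,x^5=\nabla\,\mathrm{Im}\,x^5$, and $\mathrm{Im}\,x^5$ vanishes at both ends of the trajectory. Therefore
\[
|\zeta|=\Big|\int_0^{b+\ell}\nabla^\perp P(x_t)\cdot\dot x_t\,dt\Big|\leq\int_0^{b+\ell}|\nabla Z(x_t)|\,dt .
\]
At time $t$ the speed limit gives $t\geq b-r\cos\theta$ and $b+\ell-t\geq r$. Hence $r(1-\cos\theta)\leq\ell$, and so $r\theta^2\leq5\ell$. If $\nabla Z(x_t)\neq0$, then $|\theta|>r^3$, so that $r^7\leq5\ell$. At such times
\[
|\nabla Z(x_t)|\leq Cr^{7/2}(r\theta^2)^{1/2}\leq C\ell,\qquad t\geq b-(5\ell)^{1/7}.
\]
We conclude that $|\zeta|\leq C\ell\,(\ell+(5\ell)^{1/7})\leq C\ell^{8/7}$, which gives our last result.

\begin{prop}\label{propex2}
System \eqref{eqex2} with target $\{0\}$ satisfies the assumptions of Section 2. It has an Aronsson--Lyapunov function, on a bounded set $\Omega$, which is of class $C^2$ away from the origin and satisfies \eqref{eqdecay}. For $0<b<r_0/4$ the point $(b,0,0)$ belongs to $D$, and there is $c>0$ such that
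\[
T(b,0,\zeta)-T(b,0,0)\geq c\,|\zeta|^{7/8}\qquad\text{for all small }\zeta .
\]
In particular $T$ is not locally Lipschitz continuous in $D$.
\end{prop}

\begin{rem}
Both counterexamples persist if trajectories are required to stay in $\Omega$. In the first, $|\dot\rho|\leq2$ along every trajectory, so the constraint does not change $T$ where $T<1/4$. In the second, the optimal segment from $(b,0,0)$ lies in $\Omega$, and the constraint can only increase $T(b,0,\zeta)$.
\end{rem}

\end{document}
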